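# FALSE DIPS IN KERNEL SMOOTHED ITEM CHARACTERISTIC CURVES AND TOTAL POSITIVITY OF THE TEST SCORE BEYOND ORDER TWO

Claude

*Autonomous unpublished manuscript*

An item characteristic curve is often estimated by smoothing responses against ranked rest scores. This paper asks when the use of scores in place of abilities can give the estimate a shape that the true curve lacks. The answer depends on the order of total positivity of the score, of which order two is the classical monotone likelihood ratio property. For twice continuously differentiable items with positive slopes, it is shown that all subtests have order three if and only if all pairs of items do. Consequently, two-parameter logistic and normal ogive scores never put a false dip into a single-peaked curve, at any test length and for any ability distribution. All subtests of a three-parameter logistic test have order three exactly when no item exceeds another in both discrimination and guessing. Order four fails for some test in every two-parameter model with a smooth, strictly increasing link. For $n$ mostly increasing items with uniformly bounded analytic logits and mean slope bounded away from zero, total positivity holds to an order proportional to $n$.

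Key words: item characteristic curve, kernel smoothing, rest score, monotone likelihood ratio, total positivity, unimodality.

## Introduction

Kernel smoothing is used in item response theory (IRT) largely because it can display shapes that a parametric item characteristic curve (ICC) would hide (Ramsay, 1991). In the version studied by Douglas (1997), $J$ examinees are ranked by their scores on the other items. If $Y_{[j]}$ is the response of the examinee of rank $j$ to the studied item, the estimate at percentile $t$ is

$$\hat P(t)=\sum_{j=1}^J w_j(t)Y_{[j]},\qquad w_j(t)=\frac{K((t-j/J)/h)}{\sum_{l=1}^J K((t-l/J)/h)}. \tag{1}$$

Douglas proved that such estimates are uniformly consistent on interior intervals as test length and sample size grow together, and he noted that they can reveal nonmonotone items. His Figures 1 and 2 contrast the weights that examinees should receive with the blurred weights that they receive once ranks replace abilities.

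These figures raise a question that consistency does not settle. Does the blurring only flatten a curve, or can it add features? Suppose that the estimated curve of a distractor has two peaks, and that the sample is large enough to exclude chance. One would like to conclude that the distractor attracts two separate ranges of ability. That conclusion is justified only if the score could not have produced the dip.

The corresponding question for monotonicity has been answered. The total score on nondecreasing binary items has monotone likelihood ratio in ability (Grayson, 1988; Huynh, 1994; see also Ünlü, 2007). A nondecreasing ICC therefore has a nondecreasing regression on the rest score (Junker & Sijtsma, 2000). For most polytomous models the likelihood ratio property fails (Hemker, Sijtsma, Molenaar, & Junker, 1996). Other work has addressed the size of the error caused by unobserved ability, through deconvolution (Guo & Sinharay, 2011) and asymptotic identifiability (Cui & Xu, 2026; Douglas, 2001; He, 2024). Those results do not determine the shape of the regression for a given test.

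Monotone likelihood ratio is total positivity of order two, and higher orders preserve more complicated shapes (Karlin, 1968). This principle underlies inference about modes when the regressor is observed (Chaudhuri & Marron, 1999; Silverman, 1981), and order three has been imposed as an assumption in unfolding models (Post, 1992). The Rasch score has every order because it forms an exponential family. To my knowledge, order two is the strongest result available for the score on general monotone items, or even on two-parameter logistic items.

The main result of this paper is that order three, the order that excludes false dips, passes from pairs of items to tests of any length. The next section gives the model, and the third relates total positivity to the estimate (1). The fourth states the pair criterion, its consequences for the usual parametric models, the limits of what monotonicity alone provides, and a theorem for long tests. A discussion follows. All proofs are in the appendix.

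## The Model and Notation

A test consists of a *studied item*, numbered 0, and $n$ *matching items*. The studied response may also be the indicator of one option of a multiple choice item. Ability $\Theta$ has an arbitrary distribution on an open interval $I$.

*Notation:*

1. $Y_i$ and $P_i$ = the binary response and the ICC of item $i$.
2. $x_i=P_i/(1-P_i)$ and $\lambda_i=\log x_i$ = the odds and the logit of a matching item.
3. $\bar P=n^{-1}\sum_{i=1}^nP_i$ = the test characteristic curve.
4. $S=Y_1+\dots+Y_n$ = the rest score.
5. $R(k)=E[Y_0\mid S=k]$ = the item-rest regression.
6. $e_k(\theta)$ = the coefficient of $z^k$ in $g=\prod_{i=1}^n(1+x_i(\theta)z)$.
7. $p_k(\theta)=\Pr[S=k\mid\theta]$, which under local independence is $e_k/\prod_i(1+x_i)$.

Primes and $\partial$ denote differentiation in $\theta$.

The score is *totally positive of order $r$*, written $\mathrm{TP}_r$, if

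$$\det[p_{k_a}(\theta_b)]_{a,b=1}^s\ge0$$

whenever $s\le r$, $k_1<\dots<k_s$ and $\theta_1<\dots<\theta_s$. It is *strictly* $\mathrm{TP}_r$ if these determinants are positive. Neither property depends on the scale or the distribution of ability.

A function has an *$s$-point zigzag* if its values at some $s$ increasing arguments strictly rise and fall in alternation. The *type* of a zigzag consists of $s$ and the direction of the first step. A *dip* is a three-point zigzag that begins by falling. A function without a dip is *single-peaked*. This includes monotone functions.

## Kernel Smoothing and the Transfer of Shape

Examinees are sampled independently, and ties in their scores are broken by independent randomization. Given the scores and the tie-breaking variables, the $Y_{[j]}$ are independent, and (1) has mean

$$\tilde P(t)=\sum_j w_j(t)R(S_{(j)}),$$

where $S_{(1)}\le\dots\le S_{(J)}$ are the ordered scores. Only points $t$ at which the weights are defined are considered. One assumption and one condition are needed in this section.

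A1. The responses $Y_0,\dots,Y_n$ are independent given $\Theta$. The matching ICCs are continuous with values in $(0,1)$.

C1. The kernel $K(s-t)$ is $\mathrm{TP}_r$ as a function of $(s,t)$. The Gaussian kernel meets this condition for every $r$. The compactly supported kernel equal to $\cos t$ on $|t|<\pi/2$ meets it for $r=3$ (Schoenberg, 1955).

Fix a grid of $L$ points and a level $\alpha$, and put

$$\varepsilon(t)=\Big[\tfrac12\log(2L/\alpha)\sum_jw_j(t)^2\Big]^{1/2}.$$

Call a zigzag of $\hat P$ on the grid *significant* if each of its steps, say from $t$ to $t'$, exceeds $\varepsilon(t)+\varepsilon(t')$ in size. The following application of classical variation diminishing theory explains the role of total positivity.

*Theorem 1.* Assume A1, and let $r\ge2$.

(a) Suppose that the score is $\mathrm{TP}_r$ and that C1 holds. If $R$ or $\tilde P$ has a zigzag with at most $r$ points, then $P_0$ has one of the same type. With probability at least $1-\alpha$, the same is true of all significant zigzags of $\hat P$ with at most $r$ points.

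(b) Suppose that the score is strictly $\mathrm{TP}_{r-1}$ but not $\mathrm{TP}_r$. For either type of $r$-point zigzag, there are a smooth $P_0$ and a positive ability density such that $R$ has a zigzag of that type and $P_0$ has none.

Part (a) holds for every sample size and bandwidth. It remains to find out which tests satisfy its hypothesis.

## Short Test and Long Test Theory

Assumption A1 is in force throughout. Each further assumption concerns only the matching items and is used only where it is named.

*Assumptions:*

A2. Each $P_i$ is twice continuously differentiable, with $P_i'>0$.

A3. For a constant $M\ge1$, each $\lambda_i$ has $r-1$ continuous derivatives, and $|\lambda_i^{(j)}|\le M^{j+1}j!$ on $I$ for $0\le j\le r-1$. For the usual parametric models this holds for all $r$ with a single $M$, provided that $I$ is bounded and the item parameters lie in a compact set.

A4. For a constant $m>0$, $\bar P'\ge m$ on $I$. This is Douglas's discrimination assumption, and it allows some items to decrease.

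### The Pair Criterion

*Theorem 2.* Given A2, the following are equivalent.

(i) The score on every subset of the matching items is $\mathrm{TP}_3$.

(ii) For every pair $i\ne j$, the product $P_iP_j$ is a convex function of the sum $P_i+P_j$.

If they hold and $n\ge3$, then $S$ is strictly $\mathrm{TP}_3$. They hold in particular if all of the functions $1/P_i$ and $1/(1-P_i)$ are convex.

Condition (ii) says that the chance of passing both items is convex in the expected number passed. It does not refer to the ability scale. The last condition of the theorem says that the odds of success and the odds of failure are both convex, and it need only be verified on one convenient scale.

### Parametric Matching Items

A *link* is a three times continuously differentiable distribution function $G$ with $G'>0$ on the real line. A *$G$-test* has $I=\mathbb R$ and matching ICCs $G(a_i(\theta-b_i))$, with $a_i>0$. The studied item remains unrestricted.

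*Theorem 3.*

(a) Every $G$-test has a $\mathrm{TP}_3$ score if and only if $1/G$ and $1/(1-G)$ are convex.

(b) Let the matching items be three-parameter logistic on $\mathbb R$, with discriminations $a_i>0$ and guessing parameters $c_i\in[0,1)$. Every subset of them has a $\mathrm{TP}_3$ score if and only if

$$(a_i-a_j)(c_i-c_j)\le0\quad\text{for all }i,j.$$

(c) For every link $G$ and every sufficiently large $n$, some $G$-test has a score that is not $\mathrm{TP}_4$. For the logistic link there is an example with $n=5$.

If $G'$ is log-concave, so are $G$ and $1-G$, and their reciprocals are convex. Part (a) therefore covers the logistic, normal ogive and complementary log-log links. By Theorem 2 these may even be mixed in one test. The condition in (a) has appeared in shape-constrained inference as bi-$s^*$-concavity with $s^*=-1$ (Laha, Miao, & Wellner, 2021).

Thus the largest order guaranteed by the three-parameter logistic model is exactly two. For the two-parameter logistic and normal ogive models it is exactly three. Their scores cannot create a dip. By Theorem 1(b), however, they can give a fall–rise–fall pattern to the regression of a curve that only rises, falls and rises.

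### Monotonicity Alone

With monotone matching items and nothing more, false dips can be numerous, but their depth is limited.

*Theorem 4.*

(a) Let any $n$ signs be prescribed. There are matching items satisfying A2, a positive ability density and a single-peaked $P_0$ for which $R(k)-R(k-1)$, $k=1,\dots,n$, have those signs.

(b) Let the matching ICCs be nondecreasing and $P_0$ single-peaked. If $k_1<k_2<k_3$ and $u=\min\{R(k_1),R(k_3)\}$, then

$$R(k_2)\ge\frac{u}{2-u},\qquad\text{and hence}\qquad u-R(k_2)\le3-2\sqrt2\approx0.172 .$$

The constant cannot be lowered for any $n\ge2$.

### Long Tests

The examples behind Theorem 3(c) contain one very steep item. When the items are uniformly smooth, the order grows with the length of the test. The constant below depends only on $M$ and $m$, so the result applies to a triangular sequence of tests whose items are all different.

*Theorem 5.* There is a constant $c=c(M,m)>0$ with the following property. Suppose that $2\le r\le cn$, that A3 and A4 hold, and that at each $\theta$ at most $cn$ matching items have negative slope. Then $S$ is strictly $\mathrm{TP}_r$.

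A restriction of $r$ to a fraction of $n$ is necessary. On $I=(1,2)$, let $x_1=\dots=x_{n-1}=\theta$ and $x_n=\theta+1/\theta$. These tests satisfy A2 through A4 for all $r$, with fixed $M$ and $m$, but for large $n$ their scores are not $\mathrm{TP}_{\lceil n/3\rceil}$.

## Discussion

Accurate estimation of an ICC requires a long test, but a valid conclusion about its shape need not. If the matching items satisfy the pair criterion and the kernel is Gaussian, a significant dip is evidence of a true dip at the stated level, however unreliable the score may be. Unreliability can reduce the power of the procedure without affecting its validity. The conclusion concerns the existence of the dip and does not locate it on the ability scale.

Because the criterion involves only pairs, it can be checked once for a calibrated item bank. It then holds for every fixed form drawn from the bank. In a three-parameter logistic bank the difficulties play no part in the check, and a common guessing parameter is sufficient.

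Some limitations should be noted. The counterexamples use extreme item parameters or specially chosen ability distributions, so they do not show that false dips are common in practice. Theorem 5 assumes bounded logits and more smoothness than Douglas needed for consistency, and its constant is not intended for numerical use. Finally, unidimensionality and local independence are assumed throughout, and a violation of either remains a possible explanation of an unexpected shape.

## Appendix

A matrix is *totally nonnegative* (TN) if all of its minors are nonnegative. Four standard facts are used. See Karlin (1968) and Pinkus (2010) for F1 and F2, Karlin and Studden (1966) for F3, and Macdonald (1995) for F4.

F1. Products of TN matrices are TN, by the Cauchy–Binet formula. Every TN matrix is a limit of matrices whose minors are all positive.

F2. (Fekete) If all minors of order at most $r$ with consecutive rows and columns are positive, then all minors of order at most $r$ are positive.

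F3. Let $f_1,\dots,f_N$ have $N-1$ continuous derivatives on an interval. If the Wronskian of $f_1,\dots,f_j$ is positive for every $j\le N$, then $\det[f_a(\theta_b)]>0$ for $\theta_1<\dots<\theta_N$. Conversely, if these determinants are nonnegative, so is the Wronskian of $f_1,\dots,f_N$.

F4. For the elementary symmetric functions of $d$ positive variables, the matrix $[e_{b-a}]_{a,b\ge0}$ is TN. For $0\le j\le d$, the minor $\det[e_{j+b-a}]_{a,b=1}^N$ is a nonzero polynomial with nonnegative coefficients (a Schur polynomial).

Let $W_N^k$ be the Wronskian of $e_k,\dots,e_{k+N-1}$, with $W_0^k=1$. By F2 and F3, the score is strictly $\mathrm{TP}_r$ if $W_N^k>0$ on $I$ for all $N\le r$ and $0\le k\le n+1-N$. It is not $\mathrm{TP}_r$ if some $W_r^k$ takes a negative value. Direct differentiation gives

$$W_2^k=\sum_i x_i'\,s_{k,i}, \tag{2}$$

where $s_{k,i}$ is $e_k^2-e_{k-1}e_{k+1}$ computed without item $i$. By F4, $s_{k,i}>0$ for $0\le k\le n-1$.

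The first lemma is a form of the classical variation diminishing property.

*Lemma 1.* Let $A$ be an $s\times N$ TN matrix whose rows sum to one. If $Af$ is an $s$-point zigzag, then $f$ has a zigzag of the same type.

*Proof.* By F1 and renormalization of the rows, we may assume that all minors of $A$ are positive. The same is then true of $T_{jl}=\sum_{b>l}A_{jb}$, $0\le l<N$, whose column 0 consists of ones. Put $U_{jl}=T_{j+1,l}-T_{jl}$ for $l\ge1$. A minor of $U$ with consecutive rows equals a minor of $T$ containing column 0, so $U$ is TN by F2.

With $d_l=f_{l+1}-f_l$, the increments of $Af$ are $Ud$. By hypothesis $Ud=\Lambda\sigma$, where $\Lambda$ is a positive diagonal matrix and $\sigma$ is an alternating vector of $s-1$ signs. If $d$ has a subsequence with the strict signs $\sigma$, the endpoints of the monotone runs of $f$ supply the required zigzag.

Otherwise the indices split into $s-1$ consecutive, possibly empty, blocks with $\sigma_bd_l\le0$ on block $b$. The square matrix $B_{jb}=\sum_{l\in\text{block }b}U_{jl}|d_l|$ is TN, and $Ud=-B\sigma$. Hence $(B+\Lambda)\sigma=0$. But expansion in principal minors gives $\det(B+\Lambda)\ge\det\Lambda>0$, a contradiction. □

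*Proof of Theorem 1.* (a) Let $R$ have a zigzag at $k_1<\dots<k_s$, with $s\le r$. By the law of large numbers, the zigzag persists when the ability distribution is replaced by a suitable finitely supported one. The posterior probabilities of the support points given these scores form a TN matrix with unit row sums. Lemma 1 gives a zigzag of the same type in $P_0$.

If $\tilde P$ has a zigzag at $t_1<\dots<t_s$, apply Lemma 1 to $[w_j(t_a)]$, which is TN by C1. The zigzag passes to the sequence $R(S_{(j)})$, and therefore to $R$. Finally, Hoeffding's (1963) inequality, applied conditionally, gives $\Pr[|\hat P(t)-\tilde P(t)|>\varepsilon(t)]\le\alpha/L$. Outside the union of these $L$ events, every significant zigzag of $\hat P$ is a zigzag of $\tilde P$.

(b) Choose $r$ scores and $r$ abilities with a negative determinant, and give the abilities equal mass. The posterior matrix $A$ has negative determinant and positive minors of order $r-1$. Thus $(A^{-1})_{ab}$ has sign $-(-1)^{a+b}$. For an alternating sign vector $\sigma$ and small $\epsilon>0$, put $f=\frac12\mathbf 1+\epsilon A^{-1}\sigma$. Then $Af=\frac12\mathbf 1+\epsilon\sigma$, while $f-\frac12\mathbf 1$ has signs $-\sigma$.

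Let $P_0$ interpolate $f$ smoothly, being monotone between the chosen abilities and constant outside them. It has exactly $r-1$ monotone runs, and the first has the direction opposite to the first step of $Af$. So it has no zigzag of the type of $Af$. The strict inequalities for $R$ persist when the ability distribution is approximated weakly by one with a positive density. □

For polynomials or power series in $z$, let $[f_1,\dots,f_N]_k$ be the determinant of their coefficients of $z^k,\dots,z^{k+N-1}$. Thus $W_3^k=[g,g',g'']_k$. Subscripts on $g$ indicate omitted factors. The Wronskian of $1$, $x_i+x_j$ and $x_ix_j$ is

$$D_{ij}=2x_i'x_j'(x_i'+x_j')+(x_j-x_i)(x_i''x_j'-x_j''x_i'). \tag{3}$$

Since $x^3(1/x)''=2x'^2-xx''$, it can also be written as

$$D_{ij}=x_j'\{x_i^3(1/x_i)''+x_jx_i''\}+x_i'\{x_j^3(1/x_j)''+x_ix_j''\}. \tag{4}$$

The next lemma shows that, for increasing items, only pairs can contribute negatively to $W_3^k$.

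*Lemma 2.* For a triple $i<j<l$, let $\epsilon_1,\epsilon_2,\epsilon_3$ be the elementary symmetric functions of $x_i,x_j,x_l$, and let $T_{abc}=[z^ag_{ijl},z^bg_{ijl},z^cg_{ijl}]_k$. Then

$$
\begin{aligned}
W_3^k={}&\sum_{i<j}D_{ij}\,[g_{ij},zg_{ij},z^2g_{ij}]_k\\
&+2\sum_{i<j<l}x_i'x_j'x_l'\,\big(3T_{012}+\epsilon_1T_{013}+\epsilon_2T_{023}+3\epsilon_3T_{123}\big).
\end{aligned}\tag{5}
$$

*Proof.* Substitute

$$g'=\sum_lx_l'zg_l,\qquad g''=\sum_ix_i''zg_i+2\sum_{i<j}x_i'x_j'z^2g_{ij}$$

into $[g,g',g'']_k$, and group the terms by the set of items that are differentiated.

Terms involving one item have two proportional rows and vanish. With $\gamma=(1+x_iz)(1+x_jz)$, the terms involving exactly $i$ and $j$ sum to

$$[\gamma g_{ij},\gamma'g_{ij},\gamma''g_{ij}]_k=D_{ij}[g_{ij},zg_{ij},z^2g_{ij}]_k .$$

The terms involving $i,j,l$ equal $2x_i'x_j'x_l'$ times the sum of $[g,zg_l,z^2g_{ij}]_k$ over the three choices of the distinguished index $l$. After the common factor $g_{ijl}$ is removed, these three polynomials have coefficient matrix

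$$\begin{pmatrix}1&\epsilon_1&\epsilon_2&\epsilon_3\\0&1&x_i+x_j&x_ix_j\\0&0&1&x_l\end{pmatrix}.$$

Put $q_l=(x_i+x_j)x_l-x_ix_j$. The minors in columns 012, 013, 023 and 123 are $1$, $x_l$, $q_l$ and $\epsilon_1q_l-\epsilon_2x_l+\epsilon_3$. Their sums over the three choices are $3$, $\epsilon_1$, $\epsilon_2$ and $3\epsilon_3$. The Cauchy–Binet formula gives (5). □

*Proof of Theorem 2.* By A2 and (2), every subtest is strictly $\mathrm{TP}_2$. For two items, $(1,P_i+P_j,P_iP_j)$ is obtained from $(p_0,p_1,p_2)$ by a linear map of determinant one. Since $(P_i+P_j)'>0$, the following are therefore equivalent: the pair is $\mathrm{TP}_3$; the product is convex in the sum; $D_{ij}\ge0$ on $I$. This proves that (i) implies (ii), and that (ii) implies (i) for subtests of at most two items.

Assume (ii), and let $n\ge3$ and $0\le k\le n-2$. By F4 every term of (5) is nonnegative. Moreover, $T_{012}>0$ if $k\le n-3$, and $T_{123}>0$ if $k\ge1$. Hence $W_3^k>0$, and the score is strictly $\mathrm{TP}_3$. The same argument applies to every subtest of three or more items.

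The last assertion follows from (4), because $1/(1-P_i)=1+x_i$ and $1/P_i=1+1/x_i$. □

*Proof of Theorem 3.* Let $X=G/(1-G)$. At $\theta=0$, an item of a $G$-test has $x^{(j)}=a^jX^{(j)}(t)$, where $a>0$ and $t=-ab$ may be chosen freely.

(a) Sufficiency follows from Theorem 2. For necessity, take $a_1=1$, divide (4) by $x_2'$, and let $a_2\to0$ with $t_1,t_2$ fixed. The inequality $D_{12}\ge0$ gives

$$X(t_1)^3(1/X)''(t_1)+X(t_2)X''(t_1)\ge0 .$$

Since $X(t_2)$ ranges over $(0,\infty)$, both $1/X$ and $X$ are convex.

(b) Here $x_i=\gamma_i+u_i$, with $\gamma_i=c_i/(1-c_i)$ and $u_i=e^{a_i(\theta-b_i)}/(1-c_i)$. Equation (3) becomes

$$\frac{D_{ij}}{x_i'x_j'}=(a_i+a_j)(u_i+u_j)-(a_i-a_j)(\gamma_i-\gamma_j).$$

The sum $u_i+u_j$ ranges over $(0,\infty)$, and $\gamma_i$ is increasing in $c_i$. Theorem 2 now gives the result.

(c) We first construct items for which only the third derivative matters. Put $\nu=(X'^4+X''^2)^{1/4}>0$. We claim that $|X'''|/\nu^3$ is unbounded as $t\to-\infty$.

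Suppose instead that $|X'''|\le C\nu^3$ on a left half-line. Then $|(1/\nu)'|\le1+C/2$ there. For $0\le s\le1/(2+C)$ it follows that $\nu(t-s/\nu(t))\le2\nu(t)$. On this fixed interval, the functions $f_t(s)=X(t-s/\nu(t))$ satisfy $|f_t'''|\le8C$ and $0<f_t\le X(t)$. As $t\to-\infty$ they tend uniformly to zero, and Taylor's formula then forces $f_t'(0)\to0$ and $f_t''(0)\to0$. This contradicts $f_t'(0)^4+f_t''(0)^2=1$.

Choose a sequence $t\to-\infty$ along which $|X'''|/\nu^3\to\infty$ and $X'''$ has a fixed sign. For any number $\ell$ of that sign, the choice $a=(\ell/X'''(t))^{1/3}$ gives items with

$$(x,x',x'',x''')\to(0,0,0,\ell)\quad\text{at }\theta=0 .$$

Add such an item to $n-1$ fixed items with generating polynomial $g$. The Wronskian $W_4^0(0)$ of the enlarged test tends to

$$[g,g',g'',g''']_0+\ell Q,\qquad Q=[g,g',g'',zg]_0 .$$

Since $|\ell|$ is arbitrary, it suffices to show that $Q$ can have either sign.

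Division of all four series by $g$ does not change $Q$. With $\mu_j=\sum_ix_i^jx_i'$, we have $E=g'/g=\mu_0z-\mu_1z^2+\mu_2z^3-\cdots$ and $g''/g=E'+E^2$. Therefore

$$Q=[1,E,E'+E^2,z]_0=\mu_0(2\mu_1^2-\mu_0\mu_2)+\mu_2\mu_1'-\mu_1\mu_2' .$$

Use copies of two fixed items, with $(x,x')=(1,1)$ and $(10,1)$ at zero. If the proportion of the second kind tends to $\pi$, then

$$Q/n^3\to2(1+9\pi)^2-(1+99\pi).$$

The limit is $1$ for $\pi=0$ and $-4$ for $\pi=1/9$. Both signs thus occur for all large $n$.

For the logistic link, $X=e^t$ and $\ell>0$. Take three items with $(x,a)=(1,1)$ and one with $(x,a)=(12,1/12)$. Then $(\mu_0,\mu_1,\mu_2,\mu_1',\mu_2')=(4,15,147,8,45)$ and $Q=-51$. □

*Proof of Theorem 4.* (a) Let $A_0>\dots>A_n>0$ and $0<B_0<\dots<B_n$. At three abilities $\theta_1<\theta_2<\theta_3$, give $P_0$ the values $0,1,0$, and give $x_i$ the increasing values

$$\epsilon^iA_i/A_{i-1},\qquad\epsilon^i,\qquad\epsilon^iB_i/B_{i-1}.$$

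Extend these to a smooth single-peaked $P_0$ and to items satisfying A2. Give the three abilities masses proportional to $A_0$, $1$ and $B_0$, each multiplied by the value of $\prod_i(1+x_i)$ at that ability. As $\epsilon\to0$, we have $e_k\sim x_1\cdots x_k$ at each of the three points. Hence

$$\frac1{R(k)}-1=\frac{A_0e_k(\theta_1)+B_0e_k(\theta_3)}{e_k(\theta_2)}\to A_k+B_k. \tag{6}$$

The increments of $A_k+B_k$ can be given any strict signs. These persist for small $\epsilon$, and under approximation by a positive density.

(b) Let $\pi$ be the posterior distribution given $S=k_2$. By the Grayson–Huynh theorem, the posterior given $k_1$ has a nonincreasing density with respect to $\pi$. It is therefore a mixture of the distributions obtained by conditioning $\pi$ on lower half-lines. Likewise, the posterior given $k_3$ is a mixture over upper half-lines. For $0\le v<u$ there are thus a lower half-line $I_-$ and an upper half-line $I_+$ on each of which the $\pi$-average of $P_0$ exceeds $v$.

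If they are disjoint, single-peakedness gives $P_0>v$ between them, so $R(k_2)\ge v$. Otherwise they cover $I$. Put $Z=\int_{I_-\cap I_+}P_0\,d\pi$, which is at most $\pi(I_-\cap I_+)$ and at most $R(k_2)$. Then

$$R(k_2)\ge v\{1+\pi(I_-\cap I_+)\}-Z\ge v-(1-v)Z\ge v-(1-v)R(k_2).$$

In both cases $R(k_2)\ge v/(2-v)$. Let $v\uparrow u$, the case $u=0$ being trivial. The maximum of $u-u/(2-u)$ is $3-2\sqrt2$.

For sharpness, let $(A_0,A_1,A_2)\to(b,b,0)$ and $(B_0,B_1,B_2)\to(0,b,b)$ in (6), with $b=1/\sqrt2$. The depth of the dip at $k=1$ tends to $(1+b)^{-1}-(1+2b)^{-1}=3-2\sqrt2$. □

Two lemmas prepare the proof of Theorem 5. Fix a point of $I$ and call it $0$. Replace each $\lambda_i$ by its Taylor polynomial of degree $r-1$, which leaves $W_N^k(0)$ unchanged for $N\le r$. Let $\Delta$ denote the forward difference in $k$, and put

$$V_N^k=\partial\log(W_N^{k+1}/W_N^k)$$

near zero, whenever these two Wronskians are positive at zero. All constants below depend only on $M$ and $m$.

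*Lemma 3.* Under the hypotheses of Theorem 5, there is $v_0>0$ such that, for all sufficiently small $c$, $V_1^k(0)\ge v_0$ for $0\le k\le n-1$.

*Proof.* By (2), $V_1^k=\sum_i\omega_i\lambda_i'$, where $\omega_i=x_is_{k,i}/(e_ke_{k+1})>0$. The $\omega_i$ sum to one, because $e_{k+1}/e_k$ is homogeneous of degree one in the odds. The polynomial defining $s_{k,i}$ is symmetric, has nonnegative coefficients, and has degree at most two in each variable. Since $x_i/x_j\le e^{2M}$, it follows that $\omega_i/\omega_j\le B=e^{6M}$. Thus $1/(Bn)\le\omega_i\le B/n$.

By A4 the positive parts of the $\lambda_i'$ average at least $4m$, and by A3 $|\lambda_i'|\le M^2$. Hence $V_1^k(0)\ge4m/B-cBM^2$. Take $v_0=2m/B$. □

*Lemma 4.* There is a constant $C_0$ such that

$$n^p|\Delta^p\partial^qV_1^k(0)|\le C_0^{p+q+1}(p+q)!$$

whenever $q\ge0$, $0\le p\le n/4$ and $0\le k\le n-1-p$.

*Proof.* For complex $|\theta|\le\delta=1/(4M^2)$, A3 gives $|\lambda_i(\theta)-\lambda_i(0)|\le1/3$. All of the $x_i(\theta)$ and their reciprocals therefore lie in a fixed compact subset $\mathcal K$ of the right half-plane. Inverting all odds replaces $V_1^k$ by $-V_1^{n-1-k}$, so we may assume that $k+p\le3n/4$.

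For a set $A$ of items and $0\le k<|A|$, define

$$\rho_k(A)=\frac{(k+1)e_{k+1}(A)}{(|A|-k)e_k(A)},\qquad H(\kappa,x,y)=\Big(\frac{1-\kappa}{x}+\frac{\kappa}{y}\Big)^{-1}.$$

The familiar identities $(k+1)e_{k+1}(A)=\sum_{i\in A}x_ie_k(A\setminus i)$ and $e_k(A)=e_k(A\setminus i)+x_ie_{k-1}(A\setminus i)$ give

$$\rho_k(A)=\frac1{|A|}\sum_{i\in A}H\big(k/|A|,\;x_i,\;\rho_{k-1}(A\setminus i)\big). \tag{7}$$

When $k=0$ the last argument is irrelevant.

Choose a closed disc $\mathcal D$ in the right half-plane that has $\mathcal K$ in its interior. Both $\mathcal D$ and its image under inversion are convex. So (7) continues each $\rho_k(A)$ holomorphically to $|\theta|<\delta$, with values in $\mathcal D$. For $\kappa\in[0,3/4]$, $x\in\mathcal K$ and $y\in\mathcal D$, the value $H(\kappa,x,y)$ is interior to $\mathcal D$. By compactness there are $\eta\in(0,1/4)$ and a smaller concentric disc $\mathcal D'$ such that $H\in\mathcal D'$ for all complex $\kappa$ within $3\eta$ of $[0,3/4]$.

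Starting from the full test, iterate (7) to depth $\lfloor\eta n\rfloor$, and replace the terminal values by the center of $\mathcal D$. Call the result $\rho^*(k,\theta)$. At depth $j$ the first argument of $H$ is $(k-j)/(n-j)$. This is within $3\eta$ of $[0,3/4]$ for every complex $k$ within $\eta n$ of $[0,3n/4]$. Thus $\rho^*$ is holomorphic in such $k$ and in $|\theta|<\delta$, with values in $\mathcal D$.

Each step maps a product of copies of $\mathcal D$ holomorphically into $\mathcal D'$. By the Schwarz–Pick lemma, as in Earle and Hamilton (1970), it contracts the largest coordinatewise hyperbolic distance by a fixed factor less than one. Also, $\mathcal D'$ has finite hyperbolic diameter. For integers $k\in[0,3n/4]$, the value $\rho_k$ for the full test is given by the same iteration with other terminal values in $\mathcal D$. If the iteration reaches $\kappa=0$, the two values agree exactly. Consequently

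$$|\log\rho_k(\theta)-\log\rho^*(k,\theta)|\le Ce^{-\beta n}$$

for constants $C,\beta>0$.

Now $V_1^k=\partial\log\rho_k$. Apply Cauchy's estimates to $\log\rho^*$ in both variables, noting that $\Delta^p$ is an average of $p$th derivatives. Apply them to the remainder in $\theta$ alone. After enlarging $C$, this gives

$$|\Delta^p\partial^qV_1^k(0)|\le C(q+1)!\,\delta^{-q-1}\{p!(\eta n)^{-p}+2^pe^{-\beta n}\}.$$

The inequality $e^{-\beta n}\le p!(\beta n)^{-p}$ completes the proof. □

*Proof of Theorem 5.* The argument applies the method of majorants, with a series of the kind used by Lax (1953), to the classical Toda-type recursion for Wronskians.

Fix a window $k_0,\dots,k_1$ of at least two and at most $r$ consecutive scores. We consider $V_N^k$ for $k_0\le k\le k_1-N$. Jacobi's determinant identity gives

$$W_{N+1}^kW_{N-1}^{k+1}=W_N^k\,\partial W_N^{k+1}-W_N^{k+1}\,\partial W_N^k=W_N^kW_N^{k+1}V_N^k. \tag{8}$$

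It is therefore enough to prove, by induction on $N$, that $V_N^k(0)>0$. Positivity at one stage ensures that the next stage is defined.

Applying $\partial\Delta\log$ to (8) yields

$$V_{N+1}^k=V_N^k+V_N^{k+1}-V_{N-1}^{k+1}+\partial\Delta\log V_N^k,\qquad V_0^k=0 .$$

Let $v=V_1^{k_0}(0)\ge v_0$ and $y_N^k=V_N^k/(Nv)-1$. Summing the recursion gives

$$y_N^k=\frac1N\sum_{l=0}^{N-1}y_1^{k+l}+\frac1{Nv}\sum_{j=1}^{N-1}\sum_{l=0}^{N-1-j}\partial\Delta\log(1+y_j^{k+l}). \tag{9}$$

For a power series $F(s)$ with nonnegative coefficients, write $f\ll F$ if

$$n^p|\Delta^p\partial^qf^k(0)|\le F^{(p+q)}(0)$$

for all $p,q,k$ for which the left side is defined. Between two power series, $\ll$ denotes coefficientwise inequality. The relation respects sums and shifts in $k$. It respects products by the Leibniz rules for $\Delta$ and $\partial$. Also, $f\ll F$ implies $\partial\Delta f\ll F''/n$.

Let

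$$\Phi(s)=\frac1{32}\sum_{j\ge0}\frac{(\Gamma s)^j}{(j+1)^2}.$$

Since $\sum_{a+b=j}(a+1)^{-2}(b+1)^{-2}\le16(j+1)^{-2}$, we have $\Phi^2\ll\Phi/2$. Hence $-\log(1-\Phi)\ll2\Phi$. This remains true when $s$ is replaced by $s+t$, for $0\le t<1/\Gamma$.

Choose $\Gamma$ so that $C_0^{j+1}/v_0\le\Gamma^j/\{32(j+1)^2\}$ for all $j\ge1$. Then choose $c\le1/4$ small enough for Lemma 3 and for the inequalities

$$cC_0^2/v_0\le1/32,\qquad4\sqrt{c/v_0}<1/\Gamma .$$

Lemma 4 gives $|y_1^k(0)|\le cC_0^2/v_0$ on the window, together with the required bounds for $p+q\ge1$. Thus $y_1\ll\Phi$. We claim that

$$y_N\ll\Phi(s+t_N),\qquad t_N=4\sqrt{N/(nv_0)}. \tag{10}$$

This implies $|y_N^k(0)|\le\Phi(t_N)\le\pi^2/192<1$, and so $V_N^k(0)>0$.

Assume (10) for all $j<N$. Then $\log(1+y_j)\ll2\Phi(s+t_j)$, and (9) gives

$$
\begin{aligned}
y_N&\ll\Phi(s)+\frac{t_N^2}{8N^2}\sum_{j=1}^{N-1}(N-j)\,\Phi''\big(s+t_N\sqrt{j/N}\big)\\
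&\ll\Phi(s)+\frac{t_N^2}{4}\int_0^1(1-u)\,\Phi''(s+t_N\sqrt u)\,du\\
&\ll\Phi(s)+t_N^2\int_0^1(1-w)\,\Phi''(s+t_Nw)\,dw .
\end{aligned}
$$

The second line uses $N-j\le2\int_j^{j+1}(N-u)\,du$ and the fact that the coefficients of $\Phi''(s+t)$ increase with $t$. The third uses $u=w^2$ and $2w(1+w)\le4$. By Taylor's formula, the last expression equals $\Phi(s+t_N)-t_N\Phi'(s)$. This proves (10). The point of $I$ and the window were arbitrary, so the score is strictly $\mathrm{TP}_r$.

In the example, both logits are analytic near $[1,2]$ and have positive slope on $(1,2)$. Also $\bar P'\ge1/18$ for $n\ge2$. So A2 through A4 hold with fixed constants. With $\psi=e^{n\theta^2/2}$,

$$e_k=\binom nk\Big(\theta^k+\frac kn\theta^{k-2}\Big)=\binom nk\frac{(\psi\theta^k)'}{n\theta\psi}.$$

Up to positive factors, $W_r^0$ is therefore the Wronskian of $1,\psi,\psi\theta,\dots,\psi\theta^{r-1}$, and hence that of $1/\psi,1,\theta,\dots,\theta^{r-1}$. The latter is a positive multiple of

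$$(-1)^r\partial^re^{-n\theta^2/2}=n^{r/2}\,\mathrm{He}_r(\sqrt n\,\theta)\,e^{-n\theta^2/2}.$$

The Hermite polynomial $\mathrm{He}_r$ has simple zeros, the largest of which is asymptotic to $2\sqrt r$ (Szegő, 1975). For $r=\lceil n/3\rceil$ and large $n$, $W_r^0$ thus changes sign near $2/\sqrt3\in(1,2)$. □
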